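# A Short Proof of the Sparsity-Number Bound for Exact Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramazanli and Poczos (2020) bound the number of entries that their adaptive algorithm **ERR** observes to recover an $m\times n$ matrix of rank $r$. The bound contains a minimum of two terms, and each term has its own long proof. We derive both from one inequality, which compares **ERR** with a run that leaves out a set of columns. Leaving out one column gives the first term, and leaving out a random set gives the second. The proof is self-contained and keeps the original sampling rule and constants. The statement needs one correction: the number of passes over the matrix must be rounded up. We show that the bound is false without this rounding.

## 1 Introduction

An adaptive completion algorithm chooses each entry to observe in the light of the entries it has already seen. The algorithm **ERR** of Ramazanli and Poczos (2020) passes repeatedly over the columns and probes one new entry in each. When a probe enlarges a known nonsingular submatrix, it reads the whole row and column of that entry. Their main result, Theorem 2, bounds the total cost in terms of the sparsest nonzero vectors of the column and row spaces.

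The original proof has two separate parts. The first compares two stochastic processes, computes a waiting time by cyclic counting, and amplifies Markov's inequality through ratios of binomial coefficients. The second estimates and sums the mass function of a negative binomial distribution. We replace both by one observation: columns that are never accepted have no influence on the other columns.

**Our Contributions.**

- We obtain both terms of the bound from the single inequality (2) in Appendix B. All of the linear algebra reduces to one residual matrix.
- We close a gap in the original argument. It assumes a lower bound on the success probability of each probe, which can fail for sampling without replacement (Section 3.1).
- We show that the published bound needs rounding, and that it holds unrounded once it allows 50 passes. A variant that probes columns in random order satisfies it unrounded for all parameters.

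**Related Work.** Krishnamurthy and Singh (2013, 2014) and Balcan and Zhang (2016) analysed adaptive completion through coherence. The closest work is Ramazanli and Poczos (2020). The notion of an active column, the count of observations and the substance of Lemma 1 are theirs, although we reprove everything we use. Ramazanli (2022) and Jafarov (2022) treat related algorithms by reusing the original estimates. The former makes explicit the union bound over a fixed column basis that we also use. We know of no independent proof of the theorem.

Our tools are classical. Averaging over a random subset follows Clarkson and Shor (1989), and leave-one-out comparisons appear in passive completion, for example in Ding and Chen (2018). Lemma 2 is a weak form of the permanent inequality of Brégman (1973). Its proof adapts the random-order argument of Alon and Spencer (2016) and Radhakrishnan (1997); see also Schrijver (1978). The variant in Proposition 4(b) grows its submatrix as in the rank tester of Li, Wang and Woodruff (2014).

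## 2 Preliminaries

**Notations.** The target $\mathbf M$ is a real $m\times n$ matrix of rank $r\ge1$, with column space $\mathbb U$ and row space $\mathbb V$. We write $\mathbf M_{R:C}$ for the submatrix with rows $R$ and columns $C$. An omitted index set means all indices. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

### 2.1 Problem Setup

The *nonsparsity-number* $\psi(\mathbb W)$ of a subspace $\mathbb W$ is the least number of nonzero coordinates of a nonzero vector in $\mathbb W$. Throughout,
$$k=\psi(\mathbb U),\qquad t=\psi(\mathbb V),\qquad p=k/m .$$

### 2.2 Matrix Completion with ERR

> **ERR** (Ramazanli and Poczos, 2020). The input is $r$. Start with $R=C=\emptyset$.
>
> While $|C|<r$, perform a *phase*: for $j=1,\dots,n$,
>
> 1. *Probe* a uniformly random unobserved entry $(i,j)$ of column $j$.
> 2. If $\mathbf M_{R\cup\{i\}:C\cup\{j\}}$ is nonsingular, *accept* the probe: observe row $i$ and column $j$, and add $i$ to $R$ and $j$ to $C$.
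>
> Output $\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:}$.

The original description writes the same output using an orthogonal basis. It does not say what to do when there is no entry to probe. We skip fully observed columns, and we return the observed matrix if all its entries have been seen.

A column is *active* if it lies outside the span of the columns in $C$. Since $C$ only grows, an active column was also active at all earlier times.

## 3 Main Results

We first state two lemmas that control a single column, and then the theorem. The proofs are in the appendices.

### 3.1 Observations in a Single Column

Define the *residual*
$$\mathbf E=\mathbf M-\mathbf M_{:C}\mathbf M_{R:C}^{-1}\mathbf M_{R:},$$
with $\mathbf E=\mathbf M$ at the start. It vanishes on the rows in $R$ and on the columns in $C$.

**Lemma 1.** *At every moment:*

*(a) a probe $(i,j)$ is accepted if and only if $\mathbf E_{ij}\neq0$;*

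*(b) column $j$ is active if and only if $\mathbf E_{:j}\ne0$, and then $\mathbf E_{:j}$ has at least $k$ nonzero entries;*

*(c) if $|C|<r$, at least $t$ columns are active.*

The original proof (Lemma 8 there) asserts that each probe of an active column is accepted with probability at least $p$. It treats rejected entries as zeros of the current residual, but the residual changes. For example, let
$$\mathbf M=\begin{bmatrix}0&1\\1&1\\0&0\end{bmatrix},$$
and suppose that $(1,1)$ is rejected and then $(2,2)$ is accepted. Column 1 is active, but its only nonzero residual entry is the already observed $(1,1)$. Its next probe is rejected with certainty.

We therefore treat all the probes of a column together. For $m\ge2$ put
$$c_m=\frac1{m-1}\sum_{l=1}^{m-1}l\log\Big(1+\frac1l\Big).$$
This is an average of an increasing sequence, so it increases with $m$. We have $c_3=\frac12\log\frac92>0.75$ and $c_5=\frac14\log\frac{625}{24}>0.81$.

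**Lemma 2.** *Let $m\ge2$ and $T\le m$, and let $S_1,\dots,S_T\subseteq[m]$ have at least $k$ elements each. A uniformly random permutation $\pi$ of $[m]$ satisfies*
$$\Pr\big(\pi(s)\notin S_s\text{ for all }s\le T\big)\le e^{-c_mkT/m}.$$

### 3.2 Observation Complexity of Exact Completion

For $0<\epsilon<1$ put
$$x_1=\frac{2m}{\psi(\mathbb U)}\log\frac r\epsilon,\qquad x_2=\frac{2m}{\psi(\mathbb U)\psi(\mathbb V)}\Big(r+2+\log\frac1\epsilon\Big),\qquad x=\min(x_1,x_2).$$

**Theorem 3.** *ERR always outputs $\mathbf M$. With probability at least $1-\epsilon$, it observes at most*
$$(m+n-r)r+n\lceil x\rceil$$
*entries. The ceiling can be omitted if $x\ge50$, or if $x=x_1\ge2$.*

The published bound is
$$(m+n-r)r+nx. \tag{1}$$
Its proof treats $x$ as a number of phases even when $x$ is not an integer. The next proposition shows that the correction is necessary, and that a variant of the algorithm avoids it.

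**Proposition 4.**

*(a) For some $\mathbf M$ and $\epsilon$, ERR exceeds (1) with probability greater than $\epsilon$, even if it stops in mid-phase as soon as $|C|=r$.*

*(b) Suppose instead that each probe is drawn independently and uniformly from $[m]\times[n]$, that draws with $i\in R$ or $j\in C$ are rejected, and that the search stops as soon as $|C|=r$. Then, for all $\mathbf M$ and $\epsilon$, the matrix is recovered within the bound (1) with probability at least $1-\epsilon$.*

## 4 Conclusion

Both terms of the sparsity-number bound express the same fact: a set of active columns is unlikely to go through many phases with none of them accepted. The sampling rule enters only through the estimate for a single column. If rows are sampled with replacement, that estimate is just $(1-p)^T$, and both Lemma 2 and the reserve rows of Step 2 below become unnecessary.

## References

- N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
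- M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. NeurIPS, 2016. arXiv:1612.00100.
- L. M. Brégman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14, 1973.
- K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. arXiv:1803.07554, 2018.
- J. Jafarov. Matrix completion with sparse noisy rows. arXiv:2204.01530, 2022.
- A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013. arXiv:1304.4672.
- A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
- Y. Li, Z. Wang and D. P. Woodruff. Improved testing of low rank matrices. KDD, 2014.
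- J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 1997.
- I. Ramazanli. Lifelong matrix completion with sparsity-number. arXiv:2203.07637, 2022.
- I. Ramazanli and B. Poczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431, 2020.
- A. Schrijver. A short proof of Minc's conjecture. *J. Combin. Theory Ser. A* 25, 1978.

## Appendix A. Properties of a Single Column

### A.1 Proof of Lemma 1

Block elimination gives $\det\mathbf M_{R\cup\{i\}:C\cup\{j\}}=\pm\mathbf E_{ij}\det\mathbf M_{R:C}$, which proves (a).

If $\mathbf M_{:j}=\mathbf M_{:C}z$, then $\mathbf M_{R:j}=\mathbf M_{R:C}z$, so $\mathbf E_{:j}=0$. The converse is immediate from the definition of $\mathbf E$. The columns of $\mathbf E$ lie in $\mathbb U$, so (b) follows.

If $|C|<r$, then $\mathbf E\ne0$. A nonzero row of $\mathbf E$ lies in $\mathbb V$ and so has at least $t$ nonzero entries, which proves (c). ∎

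### A.2 Proof of Lemma 2

Put $S_s=\emptyset$ for $s>T$, and call a permutation $\sigma$ *good* if $\sigma(s)\notin S_s$ for all $s$. Consider the following procedure. Visit the positions $s\in[m]$ in uniformly random order, and give each a uniformly random unused value outside $S_s$, aborting if there is none.

Fix a good $\sigma$. Let $l_s$ be the number of positions visited after $s$, and let $b_s$ be the number of these that $\sigma$ maps into $S_s$. Given the order, the procedure outputs $\sigma$ with probability
$$\prod_s\frac1{l_s+1-b_s}=\frac1{m!}\prod_s\frac{l_s+1}{l_s+1-b_s}\ \ge\ \frac1{m!}\exp\Big(\sum_{s:\,l_s>0}b_s\log\Big(1+\frac1{l_s}\Big)\Big),$$
by Bernoulli's inequality $1-\frac b{l+1}\le\big(1-\frac1{l+1}\big)^b$.

Each $l_s$ is uniform on $\{0,\dots,m-1\}$, and $\mathbb E[b_s\mid l_s]=|S_s|\,l_s/(m-1)$. The exponent therefore has mean $c_m\sum_s|S_s|/m\ge c_mkT/m$. By Jensen's inequality, each good $\sigma$ is output with probability at least $e^{c_mkT/m}/m!$. Hence there are at most $m!\,e^{-c_mkT/m}$ good permutations. ∎

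## Appendix B. Proof of Theorem 3

*Step 1: Reduce to counting phases.* Every phase observes a new entry, so ERR terminates. Either it has seen all of $\mathbf M$, or $|C|=r$ and $\mathbf E=0$ by Lemma 1(b). In both cases the output is $\mathbf M$.

Let $T$ be any integer with
$$T\ge\tfrac23x_1\qquad\text{or}\qquad T\ge\tfrac{50}{51}x_2 .$$
We may always take $T=\lceil x\rceil$, and we may take $T=\lfloor x\rfloor$ if $x\ge50$ or $x=x_1\ge2$. It therefore suffices to prove the bound $(m+n-r)r+nT$.

If $T\ge m-r$, this bound is at least $mn$ and there is nothing to prove. So assume $1\le T<m-r$. Run exactly $T$ phases; once $|C|=r$, further probes are all rejected and change nothing. From now on, $C$ denotes the final set of accepted columns, $A$ the final set of active columns, and $F$ the event $|C|<r$.

Outside $F$, ERR observes $r$ rows and $r$ columns, which contain $(m+n-r)r$ entries, and it makes at most $nT$ probes. It remains to show that $\Pr(F)\le\epsilon$.

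*Step 2: Draw the randomness in advance.* Give each column $j$ an independent uniform permutation $\pi_j$ of $[m]$. In phase $s$, if column $j$ has not been accepted, probe it in row $\pi_j(s)$. If that row is already in $R$, use instead the first of the *reserve* rows $\pi_j(T+1),\dots,\pi_j(m)$ that is unobserved in column $j$.

Such a row exists. Each observed reserve row either lies in $R$ or has replaced a distinct non-reserve row of $R$, so at most $r<m-T$ reserve rows are observed.

This rule has the same law as ERR. It always picks an unobserved row. Exchanging two currently unobserved rows in $\pi_j$ preserves the history and exchanges the events that they are probed next, so all unobserved rows are equally likely.

*Step 3: Leave out a set of columns.* Put $q=e^{-c_mpT}$. We claim that, for every $J\subseteq[n]$,
$$\mathbb E\Big[\mathbf 1\{C\cap J=\emptyset\}\;q^{-|A\cap J|}\Big]\le1. \tag{2}$$

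Condition on the permutations $\pi_j$ with $j\notin J$. They determine an auxiliary run of $T$ phases in which the columns of $J$ are always skipped. Let $A'$ be the set of columns of $J$ that are active at its end. For $j\in A'$, let $S_{j,s}$ be the support of $\mathbf E_{:j}$ when column $j$ is skipped in phase $s$. These sets are now fixed, and $|S_{j,s}|\ge k$ by Lemma 1(b).

Suppose that $C\cap J=\emptyset$. A rejected probe affects no other column, so the true and auxiliary runs accept the same probes at the same times. Hence $A\cap J=A'$. Moreover,
$$\pi_j(s)\notin S_{j,s}\qquad\text{for all }j\in A'\text{ and }s\le T,$$
since otherwise row $\pi_j(s)$ would lie outside the current $R$ and would be probed and accepted. By Lemma 2 and the independence of the permutations, the displayed event has conditional probability at most $q^{|A'|}$. This proves (2).

*Step 4: Choose $J$.* First take $J=\{j\}$. Since $A$ and $C$ are disjoint, (2) gives $\Pr(j\in A)\le q$. Fix $r$ columns that span $\mathbb U$. On $F$ one of them is active, so
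$$\Pr(F)\le rq. \tag{3}$$

Next put each column in $J$ independently with probability $\lambda\in(0,1)$, independently of the run. Given the run, the sets $C\cap J$ and $A\cap J$ are independent. The first is empty with probability $(1-\lambda)^{|C|}$, and the second has mean size $\lambda|A|$. Averaging (2) over $J$ and applying Jensen's inequality gives
$$\mathbb E\big[(1-\lambda)^{|C|}q^{-\lambda|A|}\big]\le1.$$
On $F$ we have $|C|\le r-1$, and $|A|\ge t$ by Lemma 1(c). Therefore
$$\Pr(F)\le(1-\lambda)^{1-r}q^{\lambda t}. \tag{4}$$

*Step 5: Insert the constants.* Since $m\ge r+2\ge3$, we have $c_m>0.75$. If $m\ge5$, then $c_m>0.81$ and we take $\lambda=0.63$. If $m\le4$, then $r\le2$ and we take $\lambda=0.75$. In both cases $\lambda c_m>0.51$ and $(1-\lambda)^{1-r}\le e^r$. So (3) and (4) give
$$\Pr(F)\le\min\big(re^{-0.75\,pT},\ e^{\,r-0.51\,ptT}\big).$$
The first term is at most $\epsilon$ if $T\ge\frac23x_1$, and the second is at most $\epsilon$ if $T\ge\frac{50}{51}x_2$. ∎

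## Appendix C. Proof of Proposition 4

(a) Let $m=n>32$ be even. Let the first $n/2$ columns of $\mathbf M$ be zero and the others all ones, and take $\epsilon=1/e$. Then $r=1$, $k=n$ and $t=n/2$, so $nx=16$.

ERR probes each zero column before it accepts a probe. With probability $(1-1/n)^{n/2}\ge\frac12>\epsilon$, all these probes miss the row that is then accepted. In that case ERR observes at least $(m+n-1)+n/2$ entries, which exceeds (1).

(b) Consider $N=\lceil nx\rceil$ draws, and let $F$ be the event that $|C|<r$ after them. By Lemma 1, each draw accepts a given active column with conditional probability at least $p/n$. A union bound over $r$ spanning columns gives $\Pr(F)\le re^{-pN/n}$, which is at most $\epsilon$ if $x=x_1$.

Again by Lemma 1, each draw before termination is accepted with conditional probability at least $pt/n$. Let $Y$ be the number of accepted draws, counting draws after termination as accepted. Then $\mathbb E\,2^{-Y}\le(1-pt/(2n))^N$. Since $Y<r$ on $F$, Markov's inequality gives $\Pr(F)\le2^re^{-ptN/(2n)}$, which is at most $\epsilon$ if $x=x_2$.

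Outside $F$, the output is $\mathbf M$ and at least one draw lies in an accepted row. So at most $N-1<nx$ entries are observed outside the $r$ accepted rows and columns. ∎
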